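# Finding Effectors in Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-EFFECTORS problem asks for at most $k$ nodes whose cascade best reproduces an observed activation state. Under the Independent Cascade model, Lappas, Terzi, Gunopulos and Mannila solve it in $O(n^2k^2)$ time on trees directed away from a root. We give a deterministic approximation scheme for all directed networks of bounded treewidth, where exact optimization is NP-hard. For treewidth $w$ and input length $N$, it returns at most $k$ effectors of cost at most $(1+\epsilon)\mathrm{OPT}+\eta$ in time

$$N\cdot\big(\epsilon^{-1}\log (N/\eta)\big)^{w^{O(w)}}.$$

For fixed $w$ and $\epsilon$ and inverse-polynomial $\eta$, this is nearly linear, whatever the budget. An exponentially small $\eta$ gives a fully polynomial-time approximation scheme (FPTAS), with no additive error, for every fixed $w$. We also prove that, under the Exponential Time Hypothesis, every FPTAS needs an exponent $w^{\Omega(w)}$ on $1/\epsilon$. Finally, on each minor-closed class of graphs, the problem either has an FPTAS or is NP-hard to approximate within $n^{1-\gamma}$ for every fixed $\gamma\in(0,1)$.

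**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

**Keywords:** effectors, independent cascades, treewidth, approximation schemes

## 1. INTRODUCTION

Take three active nodes $x,y,z$ and a small $\theta>0$. Node $x$ activates each of $y$ and $z$ with probability $1-\theta$. Nodes $y$ and $z$ activate each other with certainty, and $y$ activates $x$ with probability $1-\theta/2$. We look for one node, an *effector*, whose cascade explains this state, and we pay the expected number of nodes that the cascade gets wrong. Choosing $x$ costs $2\theta^2$, while choosing $y$ or $z$ costs $\theta/2$.

Lappas et al. [14] introduced this problem, showed how to solve it on out-trees, and proposed replacing any other network by its most probable tree. In the example, that tree is rooted at $y$ or $z$. Its root is selected, and the cost is $1/(4\theta)$ times the optimum. Approximating the maximum influence is no remedy, since the spread of $y$ is within a factor $1-\theta/6$ of the best. To guarantee a low cost, an algorithm has to keep the cycles of the network and control small probabilities of error.

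**Our contribution:** We extend the tree result of [14] to all networks of bounded treewidth, at a loss of $1+\epsilon$ in the cost. Edge directions, probabilities and the observed state are arbitrary, and the budget is respected exactly. Some loss is unavoidable unless P = NP, even on trees directed toward the root [16]. All results concern the Independent Cascade model.

- For treewidth $w$ and input length $N$, we achieve cost $(1+\epsilon)\mathrm{OPT}+\eta$ in time $N(\epsilon^{-1}\log(N/\eta))^{w^{O(w)}}$ (Theorem 3). For fixed $w$ this yields an FPTAS, and a ratio of $1+\epsilon$ in time $N\operatorname{poly}(\log N,1/\epsilon)$ whenever OPT is at least inverse-polynomial (Corollary 1).
- Under the Exponential Time Hypothesis (ETH), the exponent $w^{O(w)}$ is optimal up to the constant in the $O(\cdot)$. This holds even if any polynomial dependence on $N$ is allowed (Theorem 2).
- Unless P = NP, the minor-closed classes that admit an FPTAS are exactly those of bounded treewidth (Corollary 2).
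- For fixed treewidth, the same algorithm approximates INFLUENCE MAXIMIZATION within $1-\epsilon$ in time $N\operatorname{poly}(\log N,1/\epsilon)$ (Corollary 3).

**Our approach:** We use dynamic programming and keep one partial solution from each group of similar ones. Ordinarily, each of the $\Omega(n)$ replacements contributes its own error, which forces tables of polynomial size. We instead condition on a backward exploration of the network that does not depend on the effectors. Disjoint parts of the network then act independently, and *all of them can be replaced at once* with an error only logarithmically larger than that of one replacement. Polylogarithmic tables therefore suffice. For the lower bound, we make the cost imitate a positive definite quadratic form in $w^{\Omega(w)}$ dimensions.

**Roadmap:** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 defines the problem and proves the lower bounds. Section 5 presents the algorithm, and Section 6 constructs the decomposition that it uses. Section 7 concludes.

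## 2. RELATED WORK

The closest work after [14] is that of Bulteau et al. [6]. They study the parameterized complexity of the problem, and solve it for an unlimited budget when few edges have probability below one. They also show that zero-cost instances can be recognized in linear time, which invalidates the inapproximability argument of [14]. As they note, hardness of approximation still follows from SET COVER. Our Theorem 1 is a routine planar version of that reduction, included to complete the classification.

When all nodes are active, the optimal solutions are those of INFLUENCE MAXIMIZATION [11]. That problem has nearly linear-time $(1-1/e-\epsilon)$-approximations on general graphs [5, 21, 23], and it is NP-hard on in-trees [16]. Bharathi et al. [2] give an FPTAS on bidirected trees and remark that their method extends to bounded treewidth. Liu and Tao [15] give an FPTAS on in-trees and an $O(n^2k^2)$ exact algorithm on out-trees. These schemes approximate the spread, which, as our example shows, gives no ratio for the cost.

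Evaluating a *given* solution is tractable for bounded width [1, 18, 19]. Požar [19] does so with distributions over reachability relations on separators, and uses them to run the greedy algorithm, of ratio $1-1/e$, with $kn2^{O(w^2)}$ arithmetic operations. The profiles in Section 5.3 are a variant of these distributions.

Several other ingredients are borrowed. Geometric rounding of vectors of probabilities underlies the schemes of de Campos [7] and Mauá et al. [17] for graphical models. Applied directly to our profiles, it would lead to tables of size $(N/\epsilon)^{2^{O(w^2)}}$. Lampis [13] obtains polylogarithmic tables for deterministic problems by rounding on decompositions of logarithmic depth. Backward exploration is used by Borgs et al. [5], and the independence we rely on is the rectangle property of communication protocols [12]. Lemma 2 is a form of the classical factorization of the join matrix of a lattice (see [8]). The new steps are the simultaneous exchange in Section 5.2 and the reduction in Section 4.2.

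## 3. PRELIMINARIES

A network is a simple directed graph $G=(V,E,p)$ with $n\ge2$ nodes, in which antiparallel edges are allowed. Each edge has a rational probability $p(e)\in[0,1]$, written as a fraction in binary. The vector $\mathbf a\in\{0,1\}^V$ is the observed state, and $A=\{v:\mathbf a(v)=1\}$ is the set of *active* nodes. The input has $N$ bits.

Treewidth, pathwidth and planarity refer to the underlying undirected graph. Throughout, $w\ge2$ is an upper bound on the treewidth, so $|E|\le 2wn$. We write $[\![\,\cdot\,]\!]$ for the indicator of a statement, and $\pm x$ for a quantity of absolute value at most $x$.

### 3.1 The information-propagation model

We use the live-edge description of the Independent Cascade model [11]. Each edge $e$ is *live* with probability $p(e)$, independently of the others. Let $R(v)$ be the set of nodes with a live path to $v$, including $v$ itself. A cascade started from $X$ activates $v$ with probability

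$$\alpha(v,X)=\Pr[X\cap R(v)\neq\emptyset].$$

## 4. THE PROBLEM

**PROBLEM 1 ($k$-EFFECTORS).** *Given $G$, $\mathbf a$, a budget $k$ and a set $K\subseteq V$ of eligible nodes, find $X\subseteq K$ with $|X|\le k$ that minimizes*

$$C(X)=\sum_{v\in V}|\mathbf a(v)-\alpha(v,X)|.$$

The minimum is denoted by OPT. Lappas et al. take $K=A$, and Bulteau et al. take $K=V$. Our algorithm accepts any $K$, and our lower bounds hold under both conventions.

### 4.1 Planar networks

**THEOREM 1.** *For every fixed $\gamma\in(0,1)$, approximating $k$-EFFECTORS within $n^{1-\gamma}$ is NP-hard, even on planar acyclic networks of maximum degree three.*

PROOF. VERTEX COVER is NP-hard on planar graphs of maximum degree three [9]. Given such a graph with $\nu$ vertices and a budget $k$, put $W=(3\nu^2)^{\lceil1/\gamma\rceil}+1$. Replace each edge $\{u,v\}$ by a directed path of $W$ new nodes, whose first node receives edges from $u$ and $v$. All nodes are active and all probabilities are one. Note that $n\le3\nu W$.

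A vertex cover of size at most $k$ has cost at most $\nu$. Conversely, a solution of cost below $W$ activates some node on every path. Moving each effector on a path to an endpoint of the corresponding edge then gives a vertex cover. Since $n^{1-\gamma}\nu\le3\nu^2W^{1-\gamma}<W$, an approximation within $n^{1-\gamma}$ decides the instance. □

### 4.2 The price of accuracy

ETH and the sparsification lemma [10] imply that, for some $\gamma_0>0$, no deterministic algorithm decides 3-SAT with $\ell$ clauses in time $O(2^{\gamma_0\ell})$.

**THEOREM 2.** *Assume ETH, and fix a sufficiently large $w$. No deterministic algorithm, given $\epsilon$ and a network of pathwidth at most $w$, computes a $(1+\epsilon)$-approximation for $k$-EFFECTORS in time*

$$N^{O(1)}\,(1/\epsilon)^{w^{w/7}}.$$

*This holds even if the polynomial in $N$ depends on $w$, and even if $\mathrm{OPT}\ge1$ is promised.*

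We need two lemmas. The first is a standard encoding of satisfiability.

**LEMMA 1.** *Fix $D\ge1$. From a 3-CNF formula with $\ell$ clauses, one can compute in polynomial time vectors $z_1,\dots,z_m\in\mathbb Z^D$ with the following properties. We have $m\le5\ell+1$, all entries have absolute value at most $7^{\lceil\ell/D\rceil}$, and the formula is satisfiable if and only if $\sum_i s_iz_i=0$ for some $s\in\{-1,1\}^m$.*

PROOF. Represent true by $1$ and false by $-1$. Use one sign per variable, two extra signs $s',s''$ per clause, and a global sign $s_0$. For a clause with literal values $L_1,L_2,L_3$, write the equation

$$L_1+L_2+L_3+s'+s''-s_0=0.$$

Negating all signs preserves solutions, so we may take $s_0=1$. The equation can then be met exactly when the clause is satisfied.

Split the equations into $D$ groups of size at most $\lceil\ell/D\rceil$, and add those of each group with multipliers $1,7,7^2,\dots$. Each original left side is an integer in $[-6,6]$. Reducing repeatedly modulo $7$ shows that a combined equation holds only if all its constituents do. Let $z_i$ list the coefficients of the $i$th sign in the $D$ combined equations. The original coefficients have absolute value at most $3$, which gives the bound on the entries. □

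Now fix an odd $j$ and put $r=2j$. Let $\Pi$ be the lattice of partitions of $\{1,\dots,r\}$, where $P\le Q$ means that $P$ refines $Q$. Let $\hat1$ be the partition with one block and $\mu$ the Möbius function. We use the standard identities [22, Chapter 3]

$$\sum_{Q\ge P}\mu(Q,\hat1)=[\![P=\hat1]\!],\qquad \mu(Q,\hat1)=(-1)^{|Q|-1}(|Q|-1)!.$$

Let $D$ be the number of partitions with exactly $j$ blocks. Matching the first $j$ elements with the last $j$ shows that $D\ge j!$. We regard $z\in\mathbb Z^D$ as a function on these partitions, extend it by zero to $\Pi$, and put $\hat z(P)=\sum_{Q\le P}z(Q)\mu(Q,P)$.

**LEMMA 2.** *For all $z,z'\in\mathbb Z^D$,*

$$\sum_{P,P'\in\Pi}\hat z(P)\,\hat z'(P')\,[\![P\vee P'=\hat1]\!]=(j-1)!\,\langle z,z'\rangle.$$

PROOF. The first identity gives $[\![P\vee P'=\hat1]\!]=\sum_Q\mu(Q,\hat1)[\![P\le Q]\!][\![P'\le Q]\!]$. Möbius inversion gives $\sum_{P\le Q}\hat z(P)=z(Q)$. Hence the left side equals $\sum_Q\mu(Q,\hat1)z(Q)z'(Q)$. Only partitions with $j$ blocks contribute, and for these $\mu(Q,\hat1)=(j-1)!$. □

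PROOF OF THEOREM 2. Let $j$ be the largest odd integer with $6j+3\le w$, and define $r,\Pi,D$ as above. Given a formula, take the vectors of Lemma 1 and set

$$B=m|\Pi|2^r+\sum_{i,P}|\hat z_i(P)|,\qquad \theta=\frac1{8B^3},\qquad \lambda=\frac{\theta^{2r}}{24B^6},\qquad \Gamma=\lambda^2\theta^{2r}.$$

For each $P\in\Pi$, fix a permutation $\phi_P$ whose cycles are the blocks of $P$.

*The network.* The budget is $k=m$. For each index $i\le m$, create two active *choice nodes* $x_i^{+1},x_i^{-1}$ and three active *guards*. Both choice nodes point to all three guards with probability one.

Next build two *sides*, indexed by $\sigma\in\{-1,1\}$. Each side has the following inactive nodes.

1. There are $r$ *hubs* $t_1,\dots,t_r$.
2. For each $i\le m$ and $P\in\Pi$ there is a *gadget* $(i,P)$ with its own *gates* $y_1,\dots,y_r$. The edge $t_a\to y_a$ has probability one. The edge $y_a\to t_{\phi_P(a)}$, called a *gate edge*, has probability $\theta$.
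3. Gadget $(i,P)$ has one *port* $u$ for each nonempty $S\subseteq\{1,\dots,r\}$. It points with probability one to the gates $y_a$, $a\in S$, of that gadget. Put $i(u)=i$ and $\kappa_u=(-1)^{|S|+1}\hat z_i(P)$. For each sign $s$, the edge $x_i^{s}\to u$ has probability $\lambda(B+\sigma s\kappa_u)\in[0,2\lambda B]$.

Finally, every inactive node points with probability one to its own new active leaf. On each side, $t_1$ also points with probability one to a second active leaf, the *probe*.

Each side has at most $B$ gates and at most $B$ ports, and $n\le20B$. For fixed $w$, the instance can be written down in time polynomial in $\ell$.

To obtain a path decomposition, go through the gadgets in order of their index $i$. For each gadget use consecutive bags that contain all $2r$ hubs, the two choice nodes of $i$, and the $r$ gates. Each bag also holds at most two further nodes: a port with its leaf, or one other leaf or guard. The width is at most $3r+3\le w$.

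*Canonical solutions.* For $s\in\{-1,1\}^m$, call $X_s=\{x_i^{s_i}:i\le m\}$ *canonical*. Let $I$ be the number of inactive nodes. An inactive node and its leaf together cost exactly one, provided that the leaf is not an effector. Therefore

$$C(X_s)=m+I+F(s)+F(-s)\le m+I+2, \tag{1}$$

where $F(s)$ is the probability that $X_s$ fails to activate the probe on side $+1$.

Any other set of at most $m$ nodes omits both choice nodes of some index. Consider the $2m$ choice nodes, the three guards of that index, and the $I$ pairs formed by an inactive node and its leaf. These $2m+3+I$ objects are disjoint, and each costs one unless it contains an effector. Such a set thus costs at least $m+I+3$. In particular, $\mathrm{OPT}\ge1$.

*The cost of a canonical solution.* Work on side $+1$. Let $\chi_u$ indicate that port $u$ has a live path to $t_1$. Choice nodes have no incoming edges, so these indicators are independent of the edges that enter the ports. Hence

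$$F(s)=\mathbb E\prod_u(1-a_u),\qquad a_u=\lambda(B+s_{i(u)}\kappa_u)\chi_u .$$

By the Bonferroni inequalities, the product differs from $1-\sum_u a_u+\sum_{u<u'}a_ua_{u'}$ by at most $(\sum_u a_u)^3/6\le\frac43\lambda^3B^6$. In $F(s)+F(-s)$, the terms of degree one in $s$ cancel. The remaining terms with $i(u)=i(u')$ do not depend on $s$. Put $Z_i=\sum_{u:\,i(u)=i}\kappa_u\chi_u$. Since $\frac83\lambda^3B^6\le\Gamma/8$, there is a constant $C_0$, independent of $s$, with

$$F(s)+F(-s)=C_0+\lambda^2\sum_{i\ne i'}s_is_{i'}\,\mathbb E[Z_iZ_{i'}]\pm\Gamma/8. \tag{2}$$

The sum is over ordered pairs. Let $\chi_{i,P}$ indicate that *all* gates of gadget $(i,P)$ have live paths to $t_1$. A port reaches $t_1$ exactly when one of its gates does. Inclusion–exclusion therefore gives $Z_i=\sum_P\hat z_i(P)\chi_{i,P}$.

Let $i\ne i'$. The event $\chi_{i,P}\chi_{i',P'}=1$ requires all $2r$ gate edges of the two gadgets to be live, which has probability $\theta^{2r}$. Given this, with probability at least $1-B\theta$ no other gate edge on this side is live. In that case the hubs reachable from $t_a$ are indexed by the orbit of $a$ under $\phi_P$ and $\phi_{P'}$, which is its block in $P\vee P'$. All gates of the two gadgets then reach $t_1$ if and only if $P\vee P'=\hat1$. Thus

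$$\mathbb E[\chi_{i,P}\chi_{i',P'}]=\theta^{2r}\big([\![P\vee P'=\hat1]\!]\pm B\theta\big).$$

Substitute this into (2). The new errors total at most $\Gamma B^3\theta=\Gamma/8$. Apply Lemma 2 and the identity $\sum_{i\ne i'}s_is_{i'}\langle z_i,z_{i'}\rangle=\|\sum_is_iz_i\|^2-\sum_i\|z_i\|^2$. By (1), there is a constant $C_1$, independent of $s$, with

$$C(X_s)=C_1+\Gamma\,(j-1)!\,\Big\|\sum_is_iz_i\Big\|^2\pm\Gamma/4. \tag{3}$$

*Running time.* Put $\epsilon=\Gamma/(80B)$, so that $\epsilon\,\mathrm{OPT}\le\epsilon n\le\Gamma/4$. Suppose that the formula is satisfiable. By (3), a canonical solution with $\sum_is_iz_i\ne0$ costs at least $\mathrm{OPT}+\Gamma/2$. A noncanonical solution costs at least $\mathrm{OPT}+1$. So a $(1+\epsilon)$-approximation reveals signs with $\sum_is_iz_i=0$, and checking its output decides satisfiability.

We have $1/\epsilon=B^{O(r)}$ with an absolute constant, and $B\le c_r\,m\,7^{\lceil\ell/D\rceil}$ with $c_r$ depending only on $r$. An algorithm with running time $N^{O(1)}\epsilon^{-g}$ would thus decide 3-SAT in time $\ell^{O(1)}2^{O(gr\ell/D)}$, where the constant in the last exponent is absolute. Finally,

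$$D/r\ge(j-1)!/2=w^{(1/6-o(1))w}.$$

For $g=w^{w/7}$, the ratio $gr/D$ tends to zero as $w$ grows. For large $w$ this contradicts ETH. □

## 5. FINDING EFFECTORS ON GRAPHS OF BOUNDED TREEWIDTH

This section proves our main result.

**THEOREM 3.** *Given an instance of $k$-EFFECTORS of treewidth at most $w$, and $\epsilon,\eta\in(0,1/2]$, a deterministic algorithm finds $X\subseteq K$ with $|X|\le k$ and*

$$C(X)\le(1+\epsilon)\,\mathrm{OPT}+\eta$$

*in time $N\cdot(\epsilon^{-1}\log(N/\eta))^{w^{O(w)}}$.*

### 5.1 Pieces and histories

An *item* is a node or an edge. A node *touches* itself, and an edge touches its two endpoints. A *piece* $H$ is a nonempty set of items. We write $V_H$ for its node items and $E_H$ for its edge items; the endpoints of an edge in $E_H$ need not belong to $V_H$. The *boundary* $\partial H$ consists of the nodes touched both by an item in $H$ and by an item outside $H$.

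A *hierarchy* is a rooted binary tree of pieces. The root contains all items, the leaves are single items, and each internal piece is the disjoint union of its two children. We prove the following lemma in Section 6.

**LEMMA 3.** *In time $2^{O(w^3)}n\log^{O(1)}n$ one can construct a hierarchy of $O(wn)$ pieces and depth $d=O(\log n)$, in which every boundary has at most $b=3w+3$ nodes.*

For a set $U$ of nodes, let $R_H(U)$ be the set of nodes with a path to $U$ that uses only live edges of $E_H$. Paths of length zero are allowed. A *history* of $H$ is a sequence

$$h=(U_0,u_1,U_1,\dots,u_l,U_l),$$

where $u_1,\dots,u_l$ are distinct nodes of $\partial H$ and $U_0\subseteq\dots\subseteq U_l\subseteq\partial H$. It is determined by the sequence $u_1,\dots,u_l$ and by the first set, if any, in which each boundary node appears. A piece of the hierarchy therefore has at most $(b+2)^{2b}$ histories.

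An *origin* $O$ is either $\emptyset$ or $\{v\}$ with $v\in V_H$. Let $\mathcal E_H(O,h)$ be the event that

$$R_H(O\cup\{u_1,\dots,u_i\})\cap\partial H=U_i\qquad\text{for all }0\le i\le l,$$

and put $R_H(O,h)=R_H(O\cup\{u_1,\dots,u_l\})$. Both depend only on the edges of $E_H$.

Let $\mathcal H$ be a partition of all items into pieces, and consider the following procedure. First, every piece announces a subset of its boundary. Call a pair $(H,u)$ *pending* if $u\in\partial H$, some piece has announced $u$, and $u$ has not been submitted to $H$. While pending pairs exist, take the first in a fixed order and submit $u$ to $H$. The piece answers by announcing a subset of $\partial H$ that contains its previous announcement.

At the end, each piece has a history $\tau_H$. A *transcript* is a tuple $\tau=(\tau_H)_{H\in\mathcal H}$ that arises from some choice of announcements. The set of transcripts depends only on $\mathcal H$ and the fixed order.

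In the *exploration from $v$*, the piece with $v\in V_H$ has origin $O_H=\{v\}$, and all other origins are empty. Every announcement is truthful: if the set $U$ has been submitted to $H$ so far, then $H$ announces $R_H(O_H\cup U)\cap\partial H$. Effectors play no part in the exploration.

**LEMMA 4.** *The exploration from $v$ produces the transcript $\tau$ if and only if $\mathcal E_H(O_H,\tau_H)$ holds for all $H\in\mathcal H$. In that case, for all $H\in\mathcal H$,*

$$R(v)\cap V_H=R_H(O_H,\tau_H)\cap V_H.$$

PROOF. Each submission is determined by the earlier announcements. The events say precisely that the truthful answers to the submissions in $\tau$ are the answers recorded in $\tau$. The first claim follows by induction on the steps.

Write $R^H=R_H(O_H,\tau_H)$. By induction on the steps, every announced node has a live path to $v$. Hence $R^H\subseteq R(v)$.

For the converse, suppose that two pieces $H$ and $H'$ touch $x$, and that $x\in R^{H'}$. Then $x$ lies in both boundaries, is announced by $H'$, and is submitted to $H$. So $x\in R^H$.

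We now show that each $x\in R(v)$ lies in $R^H$ for every piece $H$ that touches it. By the previous paragraph, one such piece is enough. We use induction on the length of a live path from $x$ to $v$. If $x=v$, take the piece with origin $\{v\}$. Otherwise, take the piece $H'$ containing the first edge $x\to y$ of the path. By induction $y\in R^{H'}$, and so $x\in R^{H'}$. □

### 5.2 Exchanging all pieces at once

Fix a piece $H$, a history $h$ and a partial solution $Y\subseteq V_H$. Define

$$
\begin{aligned}
\nu_H(h)&=\sum_{v\in V_H}\Pr[\mathcal E_H(\{v\},h)],\\
\beta_H(h)&=\frac1{\nu_H(h)}\sum_{v\in V_H\setminus A}\Pr[\mathcal E_H(\{v\},h)],\\
c_{H,Y}(h)&=\frac1{\nu_H(h)}\sum_{v\in V_H}\Pr\Big[\mathcal E_H(\{v\},h)\text{ and }[\![Y\cap R_H(\{v\},h)\neq\emptyset]\!]\ne\mathbf a(v)\Big],\\
q_{H,Y}(h)&=\Pr\big[Y\cap R_H(\emptyset,h)=\emptyset\;\big|\;\mathcal E_H(\emptyset,h)\big].
\end{aligned}
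$$

If $\nu_H(h)=0$, set $\beta_H(h)=c_{H,Y}(h)=0$. If the conditioning event has probability zero, set $q_{H,Y}(h)=1$. The last three quantities lie in $[0,1]$. We also use the odds

$$o_{H,Y}(h)=\frac{1-q_{H,Y}(h)}{q_{H,Y}(h)}\in[0,\infty].$$

The *signature* of $Y$ lists $c_{H,Y}(h)$ and $o_{H,Y}(h)$ for all histories $h$. The first number measures the errors that $Y$ makes inside the piece, and the second measures its effect on the outside.

**LEMMA 5.** *For every partition $\mathcal H$ there are weights $\omega(H,\tau)\ge0$ of total $n$ such that, for every $X\subseteq V$,*

$$C(X)=\sum_{H\in\mathcal H}\sum_\tau\omega(H,\tau)\Big(c_{H,X\cap V_H}(\tau_H)\,Q+\beta_H(\tau_H)\,(1-Q)\Big), \tag{4}$$

*where $\tau$ ranges over transcripts and $Q=Q(H,\tau,X)=\prod_{H'\ne H}q_{H',X\cap V_{H'}}(\tau_{H'})$.*

PROOF. Let $\pi=\prod_{H'\ne H}\Pr[\mathcal E_{H'}(\emptyset,\tau_{H'})]$ and $\omega(H,\tau)=\pi\,\nu_H(\tau_H)$. Different pieces have disjoint edge sets. By Lemma 4, the exploration from $v\in V_H$ produces $\tau$ with probability $\pi\Pr[\mathcal E_H(\{v\},\tau_H)]$. Summing over $\tau$ and $v$ shows that the weights total $n$.

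Conditioned on this transcript, the pieces remain independent. By Lemma 4, $Q$ is the conditional probability that $R(v)$ contains no effector outside $V_H$. When there is none, $v$ is activated exactly if $X\cap V_H$ meets $R_H(\{v\},\tau_H)$. When there is one, $v$ is activated, and this is an error exactly if $v\notin A$. Summing the error probabilities gives (4). □

Fix $\delta\in(0,1]$ and $\zeta\in(0,1/e]$, and let $\Lambda=\ln(1/\zeta)\ge1$. For $x,x'\in[0,\infty]$, write $x\approx x'$ if one of the following holds:

- both are at most $\zeta$;
- both are at least $1/\zeta$;
- both are finite and positive, and $e^{-\delta}\le x/x'\le e^\delta$.

Two subsets of $V_H$ are *similar* if their signatures satisfy $\approx$ in every coordinate. Similarity is reflexive and symmetric. In the next lemma, the multiplicative loss does not grow with the number of pieces.

**LEMMA 6.** *Let $\mathcal H$ be a partition of the items. If $X\cap V_H$ and $X'\cap V_H$ are similar for every $H\in\mathcal H$, then*

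$$C(X')\le e^{3\delta\Lambda}\big(C(X)+3n^2\zeta\big).$$

PROOF. Fix one term of (4). Write $c,\beta$ and $Q=\prod_i(1+o_i)^{-1}$ for its quantities, and use primes for $X'$. Thus $c\approx c'$ and $o_i\approx o_i'$, while $\beta$ is the same for both sets. We claim that

$$Q'\le e^{2\delta\Lambda}(Q+n\zeta),\qquad 1-Q'\le e^{\delta}(1-Q)+n\zeta. \tag{5}$$

If $o_i,o_i'\ge1/\zeta$ for some $i$, then $Q,Q'\le\zeta$ and both inequalities hold.

Otherwise, let $J$ be the set of indices for which $o_i,o_i'$ are finite, positive and within a factor $e^\delta$ of each other. Put

$$L=\sum_{i\in J}\ln(1+o_i),\qquad L'=\sum_{i\in J}\ln(1+o_i').$$

All odds outside $J$ are at most $\zeta$. Only pieces that contain a node item can have nonzero odds, and there are at most $n$ of these. Hence

$$e^{-L}-n\zeta\le Q\le e^{-L},\qquad e^{-L'}-n\zeta\le Q'\le e^{-L'}.$$

An increasing concave function $f$ with $f(0)=0$ satisfies $f(e^\delta x)\le e^\delta f(x)$. Taking $f(x)=\ln(1+x)$ gives $L'\le e^\delta L$ and $L\le e^\delta L'$. Taking $f(x)=1-e^{-x}$ then gives

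$$1-Q'\le1-e^{-L'}+n\zeta\le e^\delta(1-e^{-L})+n\zeta\le e^\delta(1-Q)+n\zeta.$$

If $L'\ge\Lambda$, then $Q'\le\zeta$. If $L'<\Lambda$, then $L-L'\le(e^\delta-1)\Lambda\le2\delta\Lambda$, so

$$Q'\le e^{-L'}\le e^{2\delta\Lambda}e^{-L}\le e^{2\delta\Lambda}(Q+n\zeta).$$

This proves (5).

Since $c,c'\le1<1/\zeta$, we have $c'\le e^\delta c+\zeta$. Together with (5) and $c,\beta,Q'\le1$, this yields

$$c'Q'+\beta(1-Q')\le e^{3\delta\Lambda}\big(cQ+\beta(1-Q)+3n\zeta\big).$$

Multiply by $\omega(H,\tau)$ and sum. □

### 5.3 The `Trim` algorithm

Take the hierarchy of Lemma 3. Let $\zeta$ be the largest power of two not exceeding $\eta/(12dn^2)$. Let $\delta$ be the largest power of two not exceeding $\epsilon/(12d\log_2(1/\zeta))$, so that $3\delta\Lambda d\le\epsilon/4$.

Divide $[0,\infty]$ into *cells*. Two of them are $[0,\zeta/2)$ and $[2/\zeta,\infty]$. The rest are $O(\Lambda/\delta)$ intervals whose endpoints have ratio at most $e^{\delta/2}$; they can be identified by the binary exponent and leading bits of a number. We will compute every signature coordinate within a factor $e^{\delta/4}$, with $0$ and $\infty$ computed exactly. If the computed coordinates of two sets fall in the same cells, the sets are therefore similar.

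`Trim` builds a table $\mathcal F_H$ of subsets of $K\cap V_H$ for each piece, from the leaves upward.

1. At a leaf, $\mathcal F_H$ contains all subsets of $K\cap V_H$. There are at most two.
2. At a piece with children $H_1,H_2$, form all unions $Y_1\cup Y_2$ with $Y_i\in\mathcal F_{H_i}$. Group them by the cells of their computed signatures, and keep one set of minimum size from each group.
3. At the root, consider the entries of size at most $k$, and return one with the smallest computed cost.

An entry is stored as its size, pointers to the two entries that formed it, and the profile defined below.

**LEMMA 7.** *For every $X\subseteq K$, the root table contains a set $X'$ with $|X'|\le|X|$ such that*

$$C(X')\le e^{\epsilon/4}\big(C(X)+\eta/4\big)\quad\text{and}\quad C(X)\le e^{\epsilon/4}\big(C(X')+\eta/4\big).$$

PROOF. Let $\mathcal H_i$ consist of the pieces at depth $i$ and the leaves at smaller depths. It is a partition of the items. We construct sets $X_d,\dots,X_0$ with $X_i\cap V_H\in\mathcal F_H$ for all $H\in\mathcal H_i$. All pieces of $\mathcal H_d$ are leaves, so we can take $X_d=X$.

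Given $X_{i+1}$, consider an internal piece $H$ at depth $i$. The set $X_{i+1}\cap V_H$ is one of the unions formed in step 2. Replace it by the set kept from its group, which is similar to it and no larger. Doing this for all such pieces defines $X_i$.

Lemma 6, with the partition $\mathcal H_i$, applies to $X_i$ and $X_{i+1}$ in both orders. After $d$ steps,

$$C(X_0)\le e^{3\delta\Lambda d}\big(C(X)+3dn^2\zeta\big)\le e^{\epsilon/4}\big(C(X)+\eta/4\big),$$

and the same holds with $X$ and $X_0$ exchanged. Take $X'=X_0$. □

**LEMMA 8.** *After preprocessing in time $N\cdot2^{O(b^2)}\log^{O(1)}(N/\delta)$, each signature needed in step 2 and each cost needed in step 3 can be computed within a factor $e^{\delta/4}$ in time $2^{O(b^2)}\log^{O(1)}(N/\delta)$.*

PROOF. For a piece $H$ and a set $Y\subseteq V_H$, the live edges of $E_H$ determine a *state*. It consists of the reachability relation on $\partial H$ and the set $S$ of boundary nodes reachable from $Y$. The *marked state* of $v\in V_H$ adds three things: the set $R_H(\{v\})\cap\partial H$, the bit $[\![Y\cap R_H(\{v\})\ne\emptyset]\!]$, and $\mathbf a(v)$.

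The *profile* of $Y$ records the probability of each state. For each marked state, it also records the sum over $v\in V_H$ of the probability that $v$ has that marked state. A profile has $2^{O(b^2)}$ entries.

The state determines whether $\mathcal E_H(\emptyset,h)$ holds, and the marked state of $v$ determines whether $\mathcal E_H(\{v\},h)$ holds. The set $Y$ meets $R_H(\emptyset,h)$ exactly when $S$ contains some $u_i$. It meets $R_H(\{v\},h)$ exactly when this happens or the bit is one. Each signature coordinate is thus a ratio of two sums of profile entries. At the root there is only one history $h$, and $C(Y)=n\,c_{H,Y}(h)$.

At a leaf, the profile entries are among $0$, $1$, $p(e)$ and $1-p(e)$. Now let $H=H_1\cup H_2$ and $Y=Y_1\cup Y_2$. A node touched by both children lies in both of their boundaries. A node of $\partial H$ lies in the boundary of every child that touches it. Cut each live path into maximal segments that stay within one child. This shows that the state of $H$ is obtained by taking the transitive closure of the two relations, propagating $S_1\cup S_2$ along it, and restricting to $\partial H$.

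For the same reason, the marked state in $H$ of a node $v\in V_{H_1}$ is determined by its marked state in $H_1$ and the state of $H_2$. The case $v\in V_{H_2}$ is symmetric. The children are independent, so each profile entry of $Y$ is a sum of products of an entry of $Y_1$ and an entry of $Y_2$. This takes $2^{O(b^2)}$ operations.

Form each $1-p(e)$ exactly, and then use floating-point numbers with $t$ significant bits. No further subtraction occurs, so zeros are represented exactly. Measure the error of a positive number by the absolute logarithm of the ratio between its computed and true values. A product adds the errors of its factors, a sum has at most the largest error of its terms, and each rounding adds $O(2^{-t})$.

The largest error at a piece is therefore at most the sum of those at its children, plus $2^{O(b^2)}2^{-t}$. All errors, including those after the final divisions, are at most $n2^{O(b^2)}2^{-t}$. Hence $t=O(b^2+\log(n/\delta))$ suffices. Nonzero profile entries lie in $[2^{-N},n]$, so exponents need $O(\log N)$ bits. □

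PROOF OF THEOREM 3. Apply Lemma 7 to an optimal solution. Choosing by computed cost in step 3 loses a further factor of at most $e^{\delta/2}\le e^{\epsilon/4}$. The output thus has at most $k$ nodes and cost at most

$$e^{\epsilon/2}(\mathrm{OPT}+\eta/4)\le(1+\epsilon)\,\mathrm{OPT}+\eta.$$

A signature has at most $2(b+2)^{2b}=w^{O(w)}$ coordinates. Each falls into one of $O(\Lambda/\delta)=O(\epsilon^{-1}\log^3(n/\eta))$ cells. So every table has at most

$$T=\big(\epsilon^{-1}\log(n/\eta)\big)^{w^{O(w)}}$$

entries. Each of the $O(wn)$ pieces forms and sorts at most $T^2$ unions. Lemmas 3 and 8 now give the stated time, since $2^{O(w^3)}\le2^{w^{O(w)}}$. The output set is recovered by following the pointers. □

### 5.4 Consequences

**COROLLARY 1.** *Fix $w$ and a constant $c\ge0$.*

*(a) $k$-EFFECTORS has an FPTAS on networks of treewidth at most $w$, with running time $(N/\epsilon)^{w^{O(w)}}$.*

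*(b) On such networks with $\mathrm{OPT}\ge N^{-c}$, a $(1+\epsilon)$-approximation can be found in time $N\operatorname{poly}(\log N,1/\epsilon)$.*

*(c) On out-trees whose probabilities have denominators at most $N^c$, the conclusion of (b) holds with no condition on* OPT.

PROOF. Apply Theorem 3 with accuracy $\epsilon/2$ and $\eta=\epsilon\Delta/2$, for a number $\Delta\le1$. If $\mathrm{OPT}\ge\Delta$, the result is a $(1+\epsilon)$-approximation. Taking $\Delta=N^{-c}$ proves (b). If every positive cost is at least $\Delta$, the case $\mathrm{OPT}=0$ is covered too, because the output then costs less than $\Delta$.

For (a), every cost is an integer multiple of the reciprocal of the product of all denominators. We can therefore take $\Delta=2^{-N}$.

For (c), consider a solution of positive cost and a topmost node $v$ with positive error. Its parent, if it has one, is activated with probability $0$ or $1$. The error of $v$ is then $1$, $p(e)$ or $1-p(e)$, where $e$ is the edge entering $v$. We can therefore take $\Delta=N^{-c}$. □

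**COROLLARY 2.** *Let $\mathcal G$ be a minor-closed class of graphs, and restrict $k$-EFFECTORS to networks whose underlying graph is in $\mathcal G$. If $\mathcal G$ has bounded treewidth, the problem has an FPTAS. Otherwise it is NP-hard to approximate within $n^{1-\gamma}$, for every fixed $\gamma\in(0,1)$.*

PROOF. A minor-closed class of unbounded treewidth contains all planar graphs [20]. Apply Corollary 1(a) or Theorem 1. □

**COROLLARY 3.** *On networks of treewidth at most $w$, INFLUENCE MAXIMIZATION under the Independent Cascade model has a deterministic $(1-\epsilon)$-approximation running in time $N(\epsilon^{-1}\log N)^{w^{O(w)}}$, for every budget $k\ge1$.*

PROOF. Put $A=\emptyset$, $K=V$ and $\eta=\epsilon$. Then $C(X)$ is the expected spread of $X$. In step 3, return the entry of size at most $k$ with the *largest* computed value. Let $\sigma^*\ge1$ be the optimal spread. By the second inequality of Lemma 7, the output has spread at least $e^{-\epsilon/2}\sigma^*-\epsilon/4\ge(1-\epsilon)\sigma^*$. □

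## 6. EXTRACTING THE HIERARCHY

We use two published results. A tree decomposition of width at most $w$ with $O(n)$ bags can be found in time $2^{O(w^3)}n$ [3]. It can be converted, in time $w^{O(1)}n$, into a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$ [4].

PROOF OF LEMMA 3. Take the second decomposition, and assign each item to one bag that contains all the nodes it touches. For a bag $B$, let $H_B$ be the set of items assigned to $B$ or to its descendants. A node touched both inside and outside $H_B$ occurs in a bag of this subtree and in a bag outside it. It therefore lies in $B$, so $\partial H_B\subseteq B$.

Split $H_B$ into the items assigned to $B$ itself and those assigned to its proper descendants. The same argument shows that the second part has its boundary in $B$. Split the second part further according to the children of $B$. The first part has at most $|B|^2\le n^2$ items, all of which touch only nodes of $B$. Halve it repeatedly until single items remain. Discard empty sets and suppress pieces with only one child.

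Every boundary lies in a bag, and so has at most $3w+3$ nodes. A root-to-leaf path takes at most two steps per level of the decomposition, followed by $O(\log n)$ halvings. There are at most $(2w+1)n$ items, and hence $O(wn)$ pieces. □

**Discussion:** The hierarchy takes the place of the influence tree of [14]. It retains every edge, so the guarantee of Theorem 3 refers to the input network. Moreover, the budget enters only in step 3 of `Trim`, so one run serves all values of $k$.

## 7. CONCLUSIONS

Under the Independent Cascade model, $k$-EFFECTORS has an FPTAS on every class of bounded treewidth and, unless P = NP, on no other minor-closed class. For fixed width and accuracy, the scheme runs in nearly linear time if an inverse-polynomial additive error is accepted. Under ETH, the best possible exponent of $1/\epsilon$ is $w^{\Theta(w)}$.

These are worst-case results with large exponents, and we have not evaluated the algorithm experimentally. We leave open whether a purely multiplicative guarantee is possible in nearly linear time when the optimal cost is exponentially small.
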